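\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Alg}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Pachinko Allocation Models without Anchor Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
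The {\em Pachinko Allocation Model} (PAM) describes correlations among topics by a directed acyclic graph of Dirichlet distributions. Arora, Ge and Moitra showed how to learn its topics when each topic has an {\em anchor word}. They noted that the parameters of the graph are not identifiable in general, and asked whether anchor words are needed for efficient learning.

We give a polynomial time algorithm that uses no anchor words and also learns the Dirichlet parameters. The topics may be any linearly independent distributions. We assume that the last layer of the graph is slightly perturbed, as in smoothed analysis, and that the topics outnumber their parents by a constant factor. For the standard four-level PAM, six words per document suffice to recover every parameter. For an arbitrary graph, and even for an arbitrary joint distribution on the parents, four words suffice to recover the topics and the last layer, in time that also depends polynomially on an explicit condition number. The bound on the number of parents is optimal up to a constant: with as many parents as topics, no fixed document length identifies the topics.

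The main step is to find and remove an unknown perturbation of a tensor decomposition. This perturbation can be large in norm and can have rank quadratic in the dimension.
\end{abstract}

\section{Introduction}

A topic model has two parts. The {\em topic matrix} $A$ is $n\times r$, and its columns are distributions on a vocabulary of $n$ words. The {\em prior} is the law of a random probability vector $\theta\in\R^r$. A document is produced by drawing $\theta$ and then drawing $N$ independent words from $A\theta$. The learner sees many documents, with $N$ a constant, and wants both parts of the model.

Provable algorithms for this problem have had to restrict one part severely. Arora, Ge and Moitra~\cite{AGM} allow any well-conditioned prior, but require $A$ to be {\em separable}: each topic has an anchor word that no other topic uses. Anandkumar et al.~\cite{AFHKL} allow any $A$ of full column rank, but require the Dirichlet prior of Latent Dirichlet Allocation (LDA)~\cite{BNJ}, under which no two topics are positively correlated.

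Pachinko allocation, due to Li and McCallum~\cite{LM}, is a standard way to model such correlations. Topics are shared among overlapping {\em super-topics}, which can be shared in turn among nodes further up a graph. One of the main attractions of~\cite{AGM} is that it applies to this model. It learns only $A$, however, and its authors observe that different Pachinko parameters can define the same prior. They close by asking whether separability is necessary for polynomial time learning in the models they consider. For Pachinko allocation, these two issues lead to the following question.

\begin{question*}
Can a Pachinko model, including its prior, be learned in polynomial time from documents of constant length when the topics are merely linearly independent?
\end{question*}

We show that the answer is yes, in the sense of smoothed analysis~\cite{ST,BCMV}, if the super-topics are fewer than the topics by a constant factor. It is no if they are equally many.

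\subsection{Our Results}

\begin{definition}[Pachinko Prior]
Take a directed acyclic graph with one source, $r$ sinks called topics, and a positive weight on each edge. For each document, every non-sink node independently draws a distribution on its outgoing edges from the Dirichlet distribution with those weights. Then $\theta_k$ is the probability that the resulting random walk from the source ends at topic $k$.
\end{definition}

A {\em super-topic} is a node with an edge to a topic. Let $d$ be their number and let $B$ be the $r\times d$ matrix of the weights of these edges. We write $\beta_s$ for column $s$ of $B$, $c_s$ for its sum, and $b_k$ for row $k$. Let $\pi_s$ be the probability that the last step of the walk starts at $s$. A normalized subvector of a Dirichlet vector is Dirichlet and is independent of the other coordinates. Therefore
\begin{equation}\label{eq:model}
\theta=\sum_{s=1}^d\pi_s\eta_s,\qquad \eta_s\sim\Dir(\beta_s),\qquad \pi,\eta_1,\dots,\eta_d\text{ independent}.
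\end{equation}
Our algorithm uses only~\eqref{eq:model}. The law of the probability vector $\pi$ is unknown and need not come from a graph at all.

\begin{definition}[Smoothed Layer]
For $0<\rho\le 1$, the matrix $B$ is {\em $\rho$-smoothed} if it is obtained from an arbitrary matrix with entries in $[0,L]$ by adding an independent uniform number in $[0,\rho]$ to each entry.
\end{definition}

Some nondegeneracy is needed if we want to learn $B$. For example, if $\pi\sim\Dir(c_1,\dots,c_d)$ then $\theta\sim\Dir(\sum_s\beta_s)$, and the individual super-topics leave no trace. We measure nondegeneracy by the moments of $\pi$. Write $(c)_j=c(c+1)\cdots(c+j-1)$, and define a linear functional $\Lambda$ on polynomials in $t=(t_1,\dots,t_d)$ by
\[
\Lambda(t^{\bj})=\frac{\E[\pi^{\bj}]}{\prod_s (c_s)_{j_s}}\qquad\text{for every multi-index }\bj .
\]

\begin{definition}[Condition Number]\label{def:gamma}
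For $N\ge4$, let $\Gamma=(\Lambda(t_s^2t_u))_{s,u}$ and
\[
\Gamma^\circ=\begin{pmatrix}\Gamma&(\Lambda(t_s^3))_s\\ (\Lambda(t_u))_u^T&0\end{pmatrix},\qquad
C=\big(\Lambda(t_s^2t_u^2)\big)_{s,u},\qquad
H_N=\big(\Lambda(t^{\bj+\bk})\big)_{|\bj|\le N-2,\ |\bk|\le2}.
\]
The {\em condition number} of the layer is $\gamma_N=\min\{\sigma_{\min}(\Gamma^\circ),\ \sigma_2(C),\ \sigma_{\min}(H_N)\}$, where $\sigma_i$ denotes the $i$th largest singular value.
\end{definition}

\begin{theorem}[Main]\label{thm:main}
There are an absolute constant $C_0$ and a randomized algorithm with the following guarantee. Let $4\le N\le 6$ and $7\le d\le r/C_0$. Fix any topic matrix $A$ with $\sigma_r(A)\ge\sigma$, and then let $B$ be $\rho$-smoothed. Let $\pi$ have any law, possibly depending on $B$. Given $r,d,L,\sigma,\rho,\gamma,\epsilon,\delta$, the algorithm uses
\[
\mathrm{poly}(n,L,1/\sigma,1/\rho,1/\gamma,1/\epsilon,1/\delta)
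\]
time and documents of $N$ words. Outside an event of probability $\delta$, if $\gamma_N\ge\gamma$ then it outputs $A$, $B$ and all moments of $\pi$ of degree at most $N$ to entrywise error $\epsilon$, up to relabeling the topics and the super-topics.
\end{theorem}

The probability is over the smoothing, the documents and the algorithm's coins. The topic matrix is not smoothed, and every topic may use every word. The size and depth of the graph enter only through $\gamma$.

In the {\em four-level} model of~\cite{LM} the levels are the source, the super-topics, the topics and the words, so $\pi\sim\Dir(\alpha)$. Here we can bound the condition number, and the whole model is learnable.

\begin{theorem}[Four-Level PAM]\label{thm:four}
Let $A,B,d,r$ be as in Theorem~\ref{thm:main}, and let $\pi\sim\Dir(\alpha)$ for any fixed unknown $\alpha\in[1/L,L]^d$. With probability $1-\delta$, one can learn $A$, $B$ and $\alpha$ to entrywise error $\epsilon$, up to relabeling, using $\mathrm{poly}(n,L,1/\sigma,1/\rho,1/\epsilon,1/\delta)$ time and documents of six words.
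\end{theorem}

For every graph in which the super-topics have only topics as children, we show that $\gamma_4>0$ almost surely (Lemma~\ref{lem:generic}). Since the algorithm returns the moments of $\pi$, it can then be run again on the layer above. This recovers all the weights of a layered graph of constant depth whose widths grow geometrically (Corollary~\ref{cor:deep}). Finally, Theorem~\ref{thm:lower} shows that the hypothesis $d\le r/C_0$ cannot be replaced by $d\le r$, even with unlimited computation and any fixed document length.

\paragraph{Comparison with existing approaches.}
(i) Methods that allow general topic correlations need zeros in $A$, in the form of anchor words~\cite{AGM,practical}, an expanding support graph~\cite{AHJK}, or sufficiently scattered rows~\cite{HFS}. Other methods need many documents that are almost entirely about one topic~\cite{BBK,BK}. We need neither.
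(ii) Tensor methods handle every full-rank $A$ when the prior is Dirichlet~\cite{AFHKL} or normalized infinitely divisible~\cite{AA}; see~\cite{DCTN} for identifiability of LDA beyond full rank. For these priors, a combination of the observed moments is a sum of $r$ rank-one tensors. The corresponding combinations do not diagonalize the moments of~\eqref{eq:model}.
(iii) Pachinko models and the related Dirichlet-tree models are fitted in practice by sampling or approximate Bayesian inference~\cite{LM,LBM,WB}. We know of no earlier polynomial time guarantee for overlapping super-topics with a general full-rank topic matrix.
(iv) Our algorithm uses commutation relations between slices of a tensor. This idea goes back to Strassen~\cite{Str}. It was turned into decomposition algorithms by Koiran~\cite{Koi}, using commuting extensions~\cite{DST}, and by Kothari, Moitra and Wein~\cite{KMW}, using Koszul--Young flattenings. Those algorithms treat generic tensors whose rank is linear in the dimension. Our third moment contains the third moment of $\pi$, whose rank can be of order $d^2$. The second stage of our algorithm is a variant of Koiran's method. The main new steps are the reduction to that stage and the recovery of the model from its output.

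\section{Tools for Smoothed Pachinko Models}

\subsection{Conventions}\label{sec:conv}

Let $P\ge2$ bound $n,L,1/\sigma,1/\rho,1/\gamma$ and $1/\delta$. We write $a\lesssim b$ for $a\le P^{O(1)}b$, with an absolute exponent. Inside a proof that has an error parameter $\varepsilon$, we write $a\approx b$ for $\|a-b\|\lesssim\varepsilon$. A linear map is {\em bounded below} if it shrinks no vector by more than a factor $P^{O(1)}$. Vectors are {\em robustly independent} if the matrix with these columns is bounded below.

An event holds {\em with high probability} if it fails with probability at most $\delta/100$. We use fewer than $100$ such events, and assume each one once it has been established. We also assume $\gamma_N\ge\gamma$ throughout Section~\ref{sec:alg}. Products, quotients and powers of vectors are coordinatewise, and $\ip{\cdot}{\cdot}$ is the usual inner product.

With high probability all entries of $B$ are $\gtrsim1$, and all the Gaussian vectors drawn by the algorithm have norm $\lesssim1$. In particular, $\Lambda$ is $\lesssim1$ on monomials of degree at most six.

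Let $M_j(y_1,\dots,y_j)=\E\prod_i\ip{y_i}{\theta}$. We call its arguments {\em test vectors}, and regard $M_j(y_1,\dots,y_{j-1},\cdot)$ as an ordinary vector. The joint law of the first $j$ words of a document is $\E[(A\theta)^{\otimes j}]$, which is $M_j$ in unknown coordinates. By conditioning on $\pi$,
\[
M_2(y,y)\ \ge\ \ip{y}{\E\theta}^2+\sum_s\frac{\E\pi_s^2}{c_s^2(c_s+1)}\sum_{k<l}B_{ks}B_{ls}(y_k-y_l)^2\ \gtrsim\ \|y\|^2 .
\]
So the column space $V$ of $A$ can be computed as the range of the observed second moment.

We write the analysis in topic coordinates. The algorithm stores an ordinary vector $f$ as $Af$, and a test vector $y$ as the element of $V$ that $A^T$ maps to $y$. This preserves $\ip{y}{f}$ and changes norms by factors $\lesssim1$. The algorithm knows the ordinary vector $p=\E\theta$. It also knows the test vector $\one$, because $A^T\one=\one$. A {\em random test vector} is the projection of a standard Gaussian onto $V$; in topic coordinates it has law $\mathcal N(0,A^TA)$.

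We use two standard perturbation facts~\cite{SS}. Suppose $\|X\|\lesssim1$ and $X$ is known to a sufficiently small error $\varepsilon\le P^{-O(1)}$.
\begin{itemize}
\item If $X$ has known rank and its least nonzero singular value is $\gtrsim1$, then its kernel, range and pseudoinverse can be computed to error $\lesssim\varepsilon$.
\item If $X$ has a robustly independent basis of unit eigenvectors, and real eigenvalues that are $\gtrsim1$ apart, then these eigenvectors can be computed to error $\lesssim\varepsilon$, up to sign and order.
\end{itemize}
Subspaces are compared through their orthogonal projectors. We call a procedure {\em stable} if it consists of a constant number of rounds of such operations and of multilinear operations on data of norm $\lesssim1$. A stable procedure multiplies errors by $\lesssim1$, so it is enough to analyze it on exact input.

\subsection{The Moments}

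Let $U$ be the column space of $B$, and let $Z=U^\perp$, a space of test vectors. Put
\[
v=B\Lambda(t^2),\qquad w=2B\Lambda(t^3),\qquad G=B\Gamma B^T .
\]
The vectors $p=B\Lambda(t)$, $v$ and $w$ lie in $U$. All their coordinates are $\gtrsim1$, since $\sum_s\pi_s^j\ge d^{1-j}$.

The next lemma says that the coordinates of $\theta$ behave as if they were independent given $t$, although $\Lambda$ need not be a positive functional.

\begin{lemma}\label{lem:moments}
Let $\xi_{ks}$ be independent Gamma variables with shapes $B_{ks}$ and unit scale, and let $X(t)_k=\sum_st_s\xi_{ks}$. Then $\E f(\theta)=\Lambda(\E f(X(t)))$ for every polynomial $f$. Consequently
\begin{equation}\label{eq:partition}
M_j(y_1,\dots,y_j)=\Lambda\Big(\sum_{\mathcal P}\prod_{S\in\mathcal P}(|S|-1)!\,\Big\langle\prod_{i\in S}y_i,\ Bt^{|S|}\Big\rangle\Big),
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$.
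\end{lemma}

\begin{proof}
The vector $\xi_s=(\xi_{ks})_k$ has the law of $\eta_s$ times an independent Gamma variable of shape $c_s$. So $\E h(\eta_s)=\E h(\xi_s)/(c_s)_j$ for $h$ homogeneous of degree $j$. Expanding $f(\sum_s\pi_s\eta_s)$ into monomials gives the first statement. The coordinates of $X(t)$ are independent, and the $j$th cumulant of coordinate $k$ is $(j-1)!\,(Bt^j)_k$. The moment--cumulant formula gives~\eqref{eq:partition}.
\end{proof}

In~\eqref{eq:partition}, a singleton block $\{i\}$ contributes zero when $y_i\in Z$. In particular,
\begin{align}
M_2(x,\cdot)&=vx\qquad\text{for }x\in Z,\label{eq:M2}\\
M_3(y,x,\cdot)&=wyx+y\,(Gx)+x\,(Gy)+G^T(yx)+\Lambda\big(\ip{y}{Bt}\ip{x}{Bt}\,Bt\big).\label{eq:M3}
\end{align}
The last two terms of~\eqref{eq:M3} lie in $U$, and the last one vanishes if $x\in Z$.

\subsection{From Vectors to Polynomials}

We identify $u=B\zeta\in U$ with the linear form $u(b)=\ip{\zeta}{b}$ on $\R^d$, so that $u_k=u(b_k)$. A coordinatewise relation among vectors of $U$ and random test vectors then says that a polynomial vanishes at $r$ random points. The polynomials we meet can have far more than $r$ coefficients, and they depend on the points. But they are described by $O(d)$ parameters, and this is enough to conclude that they vanish identically. Let $\|F\|$ be the Euclidean norm of the coefficient vector of $F$.

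\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Let $F(a;b,y)$ be a fixed polynomial of total degree at most $12$ in $a\in\R^{20d}$, $b\in\R^d$ and $y\in\R^3$. Write $F_a=F(a;\cdot,\cdot)$. Let $\hat y_1,\hat y_2,\hat y_3$ be random test vectors. If $r\ge C_0d$, then with high probability
\[
\|F_a\|\ \lesssim\ \max_{k\in I}|F_a(b_k,\hat y_{1k},\hat y_{2k},\hat y_{3k})|
\]
simultaneously for all $a$ and all $I\subseteq[r]$ with $|I|\ge r/8$.
\end{lemma}

The proof is in Section~\ref{sec:transfer}. In each application, $a$ lists the coefficients of at most $16$ linear forms and at most three further scalars. Taking $F_a$ to be a single linear form gives the following.

\begin{corollary}\label{cor:spread}
Any set of at least $r/8$ rows of $B$ forms a matrix with $\sigma_d\gtrsim1$. Hence a vector $f$ with at most two nonzero coordinates satisfies $\dist(f,U)\gtrsim\|f\|$.
\end{corollary}

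For the second statement, note that a vector of $U$ close to $f$ is small off the support of $f$, and so is small everywhere. The corollary also shows that the norms of $u\in U$ as a vector and as a linear form agree up to factors $\lesssim1$.

For polynomials of bounded degree, an affine change of variables with matrix, inverse and shift $\lesssim1$ changes norms by factors $\lesssim1$. It follows that multiplication by a linear form of norm $\gtrsim1$ is bounded below, since we may take that form to be a variable.

\section{Algorithm for Learning a Pachinko Model: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

By~\eqref{eq:M3}, the restriction of $M_3$ to $Z$ is the diagonal form $\sum_kw_kx_k^3$. So all the correlation between topics disappears from the third moment once we work modulo $U$. The difficulty is to find $U$. It need not be an eigenspace of the observed second moment, and the terms that involve it need not be small.

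We find $U$ by solving the linear equations $M_3(y_i,x_j,\cdot)=M_3(y_j,x_i,\cdot)$ for $x_1,x_2,x_3$, where $y_1,y_2,y_3$ are random. For a diagonal tensor, these equations have an $r$-dimensional space of solutions. The correlations destroy only $O(d)$ of these dimensions. We show that the surviving solutions are essentially orthogonal to $U$, and to nothing else.

Modulo $U$ we have $r$ topics in $r-d$ dimensions, and we separate them using commutators. The fourth moment then lifts them to the whole space, up to a common translation and scaling. Finally we use the fact that the mean $Bt$ and the variance $Bt^2$ of $X(t)$ are related by a quadratic map. This map can be learned by solving a linear system, and it reveals the translation, the scaling and $B$.

\begin{Alg}[\textsc{Main Algorithm}]\ 
\begin{enumerate}\itemsep0pt
\item Estimate the joint law of the first $N$ words of a document, and compute $V$.
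\item Find the span $U$ of the super-topics (Section~\ref{sec:span}).
\item Find the topics modulo $U$, each up to a scalar (Section~\ref{sec:quotient}).
\item Find the differences between topics, up to one common scalar (Section~\ref{sec:lift}).
\item Find the mean--variance map, and output $A$, $B$ and the moments of $\pi$ (Section~\ref{sec:prior}).
\end{enumerate}
\end{Alg}

\subsection{Recover the Span of the Super-Topics}\label{sec:span}

Draw three random test vectors and set $y_i=\hat y_i-\ip{\hat y_i}{p}\one$, so that $\ip{y_i}{p}=0$. The Transfer Lemma applies with $y_i$ in place of $\hat y_i$, by treating the three shifts as parameters. For a triple $x=(x_1,x_2,x_3)$ of test vectors, define
\[
\K x=\Big(\big(M_3(y_i,x_j,\cdot)-M_3(y_j,x_i,\cdot)\big)_{(i,j)=(2,3),(3,1),(1,2)},\ \ \big(\ip{x_i}{p}\big)_{i=1,2,3}\Big).
\]
Let $U_y=\{f\in U:\ip{y_i}{f}=0\text{ for }i=1,2,3\}$. For the analysis, put
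\[
g_i=Gy_i\in U,\qquad y_i^*=wy_i+g_i .
\]
Dot and cross products of triples of vectors are taken in $\R^3$, separately in each of the $r$ coordinates. For example, $y\cdot g=y_1g_1+y_2g_2+y_3g_3\in\R^r$. We also draw a second triple $y'$ in the same way, and everything proved about $y$ holds for $y'$ too.

\begin{claim}\label{cl:generic}
With high probability: (a) the six vectors $B^Ty_i,B^Ty_i'$ are robustly independent; (b) the linear forms $w,g_1,g_2,g_3$ are robustly independent; (c) every coordinate of $y_1^*$ is $\gtrsim1$ in absolute value.
\end{claim}

\begin{proof}
Condition on $B$ and the law of $\pi$. The vectors in (a) are independent Gaussians in the hyperplane $\Lambda(t)^\perp$. Their covariance on it is bounded below, because $B^T$ has a right inverse of norm $\lesssim1$, which maps this hyperplane into $p^\perp$. The hyperplane has dimension $d-1\ge6$, which gives (a).

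The matrix $\Gamma^\circ$ maps $(0,2)$ and $(B^Ty_i,0)$ to the coefficient vectors of $w$ and $g_i$, each followed by a zero. So (b) follows from (a) and $\sigma_{\min}(\Gamma^\circ)\ge\gamma$.

Finally, $y^*_{1k}=\ip{\hat y_1}{w_ke_k+u}$ for some $u\in U$ that does not depend on $\hat y_1$. By Corollary~\ref{cor:spread} this Gaussian has variance $\gtrsim1$. A union bound over $k$ gives (c).
\end{proof}

By (b), we may take $w,g_1,g_2,g_3$ to be four of the $d$ variables when we compare coefficients of polynomials in $b$. The next two lemmas show that $U_y$ is exactly the set of vectors orthogonal to all components of $\ker\K$, and that this characterization is robust.

\begin{lemma}\label{lem:sound}
For every triple $x$, every $f\in U_y$ and every $i$, we have $|\ip{x_i}{f}|\lesssim\|f\|\,\|\K x\|$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\|\K x\|$ and $h_i=Gx_i\in U$. By~\eqref{eq:M3} there is a triple $u\in U^3$ with
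\[
y^*\times x+y\times h-u\approx0 .
\]
Taking the dot product with $y^*=wy+g$ eliminates the first term and leaves
\[
y\cdot(h\times g-wu)-g\cdot u\approx0 .
\]
By the Transfer Lemma this also holds as a relation between polynomials in $(b,y)$. Hence $h\times g\approx wu$ as quadratic forms in $b$.

Now set the variable $w$ to zero, so that $h_ig_j\approx h_jg_i$ for $i\ne j$. The monomials not divisible by $g_i$ show that all coefficients of $h_i$ are $\approx0$, except those of $g_i$ and $w$. The monomial $g_ig_j$ shows that the coefficient of $g_i$ in $h_i$ is $\approx$ that of $g_j$ in $h_j$. So there are scalars $a,e_1,e_2,e_3$ with $h_i\approx ag_i+e_iw$. Thus
\[
\Gamma B^T(x_i-ay_i)-2e_i\Lambda(t^3)\approx0,\qquad \ip{\Lambda(t)}{B^T(x_i-ay_i)}=\ip{x_i}{p}\approx0 .
\]
Since $\Gamma^\circ$ is bounded below, $B^T(x_i-ay_i)\approx0$. The lemma follows because $f\in U$ and $\ip{y_i}{f}=0$.
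\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that $|\ip{x_i}{f}|\le\varepsilon\|x\|$ for all $x\in\ker\K$ and all $i$. Then $\dist(f,U_y)\lesssim\varepsilon$.
\end{lemma}

\begin{proof}
Consider the subspace $W=\{y^*\cdot u+(y\times g)\cdot\bar u:\ u,\bar u\in U^3\}$ of $\R^r$. For $\nu\perp W$, let $x_i=\nu y_i^*$. Then $y^*\times x=0$, and the components of $x$ and of $y\times x=\nu(y\times g)$ lie in $Z$. By~\eqref{eq:M3}, $x\in\ker\K$. The hypothesis therefore gives $|\ip{\nu}{fy_i^*}|\lesssim\varepsilon\|\nu\|$ for all $\nu\perp W$. So $fy_i^*\approx\psi_i$ for some $\psi_i\in W$.

Write $\psi_i=y^*\cdot u^i+(y\times g)\cdot\bar u^i$ and $Q^i=wu^i+g\times\bar u^i$. Each $Q^i$ is a triple of quadratic forms in $b$, and we have the polynomial identities
\begin{equation}\label{eq:Q}
\psi_i=y\cdot Q^i+g\cdot u^i,\qquad g\cdot Q^i=w\,(g\cdot u^i),\qquad w\psi_i=y^*\cdot Q^i .
\end{equation}
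The vector $y_2^*\psi_1-y_1^*\psi_2$ is $\approx0$. By the Transfer Lemma, so is the corresponding polynomial. Its coefficients of $y_2^2$ and $y_2y_3$ are $wQ^1_2$ and $wQ^1_3$. Hence $Q_2^1\approx0$ and $Q_3^1\approx0$.

The second identity in~\eqref{eq:Q} now shows that $g_1Q_1^1\approx0$ when $w$ is set to zero. So $Q_1^1\approx wf_0$ for a linear form $f_0$, that is, for some $f_0\in U$. The third identity gives $w\psi_1\approx wy_1^*f_0$. Evaluating at the $r$ points yields $wy_1^*(f-f_0)\approx0$, and $f\approx f_0$ by Claim~\ref{cl:generic}(c).

The triple $y$ itself lies in $\ker\K$, so $\ip{y_i}{f_0}\approx0$ for each $i$. By Claim~\ref{cl:generic}(a), $\dist(f_0,U_y)\lesssim\varepsilon$.
\end{proof}

\begin{Alg}[\textsc{Recover Span}, for moments known to error $\varepsilon$]\ 
\begin{enumerate}\itemsep0pt
\item Form an estimate $\hat\K$ of $\K$. Let $\hat\Pi$ project onto its right singular vectors with singular value at most $\sqrt\varepsilon$.
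\item Let $Jf=(\hat\Pi(f,0,0),\hat\Pi(0,f,0),\hat\Pi(0,0,f))$. Let $\hat U_y$ be the span of the $d-3$ lowest right singular vectors of $J$.
\item Repeat with $y'$. Output the top $d$-dimensional eigenspace of the sum of the projectors onto $\hat U_y$ and $\hat U_{y'}$.
\end{enumerate}
\end{Alg}

\begin{lemma}\label{lem:span}
For sufficiently small $\varepsilon\le P^{-O(1)}$, \textsc{Recover Span} returns $U$ to error $\lesssim\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
We have $\|\hat\K-\K\|\lesssim\varepsilon$. A unit vector $x$ in the range of $\hat\Pi$ has $\|\K x\|\lesssim\sqrt\varepsilon$. By Lemma~\ref{lem:sound}, $J$ has norm $\lesssim\sqrt\varepsilon$ on $U_y$. Since $\dim U_y=d-3$, it also has norm $\lesssim\sqrt\varepsilon$ on $\hat U_y$.

A unit vector $x\in\ker\K$ satisfies $\|x-\hat\Pi x\|\le\|\hat\K x\|/\sqrt\varepsilon\lesssim\sqrt\varepsilon$. So for a unit vector $f\in\hat U_y$ we get $|\ip{x_i}{f}|\lesssim\sqrt\varepsilon$, and Lemma~\ref{lem:complete} gives $\dist(f,U_y)\lesssim\sqrt\varepsilon$. The two subspaces have equal dimension, so they are $\lesssim\sqrt\varepsilon$ apart.

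By Claim~\ref{cl:generic}(a), the sum of the projectors onto $U_y$ and $U_{y'}$ has range $U$ and is bounded below there. So the last step is stable.
\end{proof}

The remaining stages are stable, so we describe them for exact input.

\subsection{Recover the Topics Modulo the Span}\label{sec:quotient}

Draw three fresh random test vectors. In this subsection, $y_i$ denotes the projection of $\hat y_i$ onto $Z$ that is orthogonal with respect to $M_2$. By~\eqref{eq:M2}, $y_i=\hat y_i-u_i/v$ with $u_i\in U$ and $\|u_i\|\lesssim1$. Put
\[
\mu_i=\frac{wy_i}{v}=\frac{w(v\hat y_i-u_i)}{v^2}.
\]
The algorithm computes the operators $X_i:Z\to Z$ defined by $M_2(X_ix,x')=M_3(y_i,x,x')$ for all $x'\in Z$. Give $\R^r$ the inner product $\sum_kv_kx_kx'_k$, and let $\Pi$ be the orthogonal projection onto $Z$. The orthogonal complement of $Z$ is then $U/v$. By~\eqref{eq:M2} and~\eqref{eq:M3},
\[
X_ix=\Pi(\mu_ix).
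\]
So the $X_i$ are compressions of diagonal matrices, and our task is to undo the compression.

\begin{claim}\label{cl:six}
With high probability the coordinates of $\mu_1$ are $\gtrsim1$ apart, and the following map from $U^6$ to $\R^r$ is bounded below:
\[
(f_0,f_1,f_2,f_0',f_1',f_2')\ \mapsto\ f_0+\mu_1f_1+\mu_2f_2+\mu_3(f_0'+\mu_1f_1'+\mu_2f_2').
\]
\end{claim}

\begin{proof}
The vector $y_1$ is Gaussian on $Z$, with covariance bounded below. So $\mu_{1k}-\mu_{1l}$ has variance $\gtrsim1$ for $k\ne l$, by Corollary~\ref{cor:spread}. This gives the first statement.

Suppose that the image of a tuple has norm $\varepsilon$. Multiply it by $v^4$ and apply the Transfer Lemma. The coefficients of $\hat y_1\hat y_3$ and $\hat y_2\hat y_3$ are $w^2v^2f_1'$ and $w^2v^2f_2'$, so $f_1',f_2'\approx0$. After we drop these two terms, the coefficients of $\hat y_1,\hat y_2,\hat y_3$ are $wv^3$ times $f_1,f_2,f_0'$, so these are $\approx0$ too. What remains is $v^4f_0\approx0$.
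\end{proof}

\begin{lemma}\label{lem:quotient}
A stable procedure finds, in some order, the $r$ linear functionals $x\mapsto\lambda_kx_k$ on $Z$. Here the $\lambda_k$ are unknown scalars with $1\lesssim|\lambda_k|\lesssim1$.
\end{lemma}

\begin{proof}
Define $Y_i:U/v\to Z$ by $Y_if=\Pi(\mu_if)$. Since diagonal matrices commute,
\[
[X_i,X_j]=Y_jY_i^*-Y_iY_j^* .
\]
For $i\neq j$ the block matrix $(Y_i\ \ Y_j)$ is bounded below, by Claim~\ref{cl:six}. So the commutator has rank $2d$, its least nonzero singular value is $\gtrsim1$, and its kernel is
\[
Z_{ij}=\{x\in Z:\mu_ix\in Z,\ \mu_jx\in Z\}=(U+\mu_iU+\mu_jU)^\perp .
\]
The claim also shows that $Z_3:=Z_{13}+Z_{23}$ equals $(U+\mu_3U)^\perp$, and that the nonzero principal angles between $Z_{13}$ and $Z_{23}$ are $\gtrsim1$. We can therefore compute $Z_{12}$ and $Z_3$ stably. On these subspaces there is no compression: $X_1x=\mu_1x$ on $Z_{12}$, and $X_3x=\mu_3x$ on $Z_3$.

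Now compute the following space of pairs of linear functionals on $Z$:
\[
\mathcal S=\{(\ell,\ell'):\ \ell(X_3x)=\ell'(x)\text{ for all }x\in Z_3\}.
\]
The equations are well conditioned, since they prescribe the restriction of $\ell'$ to $Z_3$. Also $\dim\mathcal S=2(r-d)-(r-2d)=r$. The map $\iota(\phi)=(\ip{\cdot}{\phi},\ip{\cdot}{\mu_3\phi})$ sends $\R^r$ into $\mathcal S$. Define two known maps on $\mathcal S$ by restricting to $Z_{12}$:
\[
T_0(\ell,\ell')=(\ell,\ell')|_{Z_{12}},\qquad T_1(\ell,\ell')=(\ell X_1,\ell'X_1)|_{Z_{12}} .
\]
Then $T_1\iota=T_0\iota\,\Diag(\mu_1)$.

If $\|T_0\iota\phi\|=\varepsilon$, then both $\phi$ and $\mu_3\phi$ are within $\lesssim\varepsilon$ of $U+\mu_1U+\mu_2U$. By Claim~\ref{cl:six}, $\phi\approx0$. Hence $\iota$ is a well-conditioned isomorphism onto $\mathcal S$, the map $T_0$ is bounded below, and
\[
T_0^+T_1=\iota\,\Diag(\mu_1)\,\iota^{-1}.
\]
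The eigenvalues of this known operator are $\gtrsim1$ apart. Its unit eigenvectors are $\lambda_k\iota(e_k)$, and their first components are the required functionals.
\end{proof}

\subsection{Recover the Differences between Topics}\label{sec:lift}

Label the topics in the order given by Lemma~\ref{lem:quotient}, and split $[r]$ into six blocks $I_1,\dots,I_6$, each of size at least $r/8$. The Transfer Lemma holds for all subsets of this size, so it does not matter that the labeling depends on the data.

We now know $\lambda x$ for every $x\in Z$, and so we can control the support of $x$. For a block $I$ and $k\notin I$, Corollary~\ref{cor:spread} lets us stably compute a vector $x^{k,I}\in Z$ of norm $\lesssim1$ that is supported on $I\cup\{k\}$ and has $k$th coordinate $1/\lambda_k$. If $I$ and $I'$ are different blocks that avoid $k$, then
\begin{equation}\label{eq:probe}
x^{k,I}x^{k,I'}=e_k/\lambda_k^2 .
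\end{equation}

\begin{lemma}\label{lem:lift}
A stable procedure finds the restriction of $A/\kappa$ to $\one^\perp$, where $\kappa$ is an unknown scalar with $1\lesssim|\kappa|\lesssim1$. It also finds $U$ as a subspace of $\R^r$, in topic coordinates.
\end{lemma}

\begin{proof}
Let $I^*=I_4\cup I_5\cup I_6$, and let $Z'$ consist of the vectors in $Z$ supported on $I^*$. Take $l\in I_1$ and $x\in Z'$. The support of $x$ is disjoint from those of $x^{l,I_2}$ and $x^{l,I_3}$. So just one partition contributes to~\eqref{eq:partition}, and
\begin{equation}\label{eq:M4}
M_4(x^{l,I_2},x^{l,I_3},x,\cdot)=u^lx,\qquad\text{where } u^l=BCb_l/\lambda_l^2\in U .
\end{equation}
Define $\Phi:Z\times(Z')^{I_1}\to\R^r$ by
\[
\Phi\big(x^0,(x^l)_l\big)=vx^0+\sum_{l\in I_1}u^lx^l .
\]
By~\eqref{eq:M2} and~\eqref{eq:M4}, the algorithm knows $A\Phi$. It also knows $\Diag(\lambda)^{-1}\Phi$. Indeed $vx^0/\lambda=(v/\lambda^2)(\lambda x^0)$, and $v_k/\lambda_k^2=M_2(x^{k,I},x^{k,I'})$ by~\eqref{eq:probe}. In the same way, for $k\in I^*$ we obtain $u^l_k/\lambda_k^2$ from~\eqref{eq:M4}, using the two blocks in $I^*$ that avoid $k$.

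The range of $\Phi$ lies in $\one^\perp$, because $U\perp Z$. We claim that $\sigma_{r-1}(\Phi)\gtrsim1$. Let $\|\Phi^T\phi\|=\varepsilon$. Then $v\phi\approx f$ for some $f\in U$, and for each $l$ there is $f^l\in U$ with $u^l\phi\approx f^l$ on $I^*$. So $u^lf-vf^l\approx0$ on $I^*$, and by the Transfer Lemma the same holds for the quadratic form $u^lf-vf^l$.

By $\sigma_2(C)\ge\gamma$ and Corollary~\ref{cor:spread}, the matrix with columns $u^l$ has $\sigma_2\gtrsim1$. So some $u^l$ is at distance $\gtrsim1$ from the line spanned by $v$. Restrict the quadratic form for this $l$ to the hyperplane $v(b)=0$. We find that $f\approx av$ for a scalar $a$. Hence $\phi\approx a\one$, which proves the claim.

The range of $\Diag(\lambda)^{-1}\Phi$ is therefore $\lambda^\perp$. Compute a unit normal to it, which has the form $\kappa\lambda$. Multiplying by $\Diag(\kappa\lambda)$ gives us $\kappa\Phi$, and $(A\Phi)(\kappa\Phi)^+$ equals $A/\kappa$ on $\one^\perp$. Dividing the known subspace $\lambda Z$ by $\kappa\lambda$ gives $Z$, and hence $U$, in topic coordinates.
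\end{proof}

\subsection{Recover $A$ and $B$}\label{sec:prior}

\begin{lemma}\label{lem:prior}
A stable procedure finds, with high probability, $A$, $B$ and the moments of $\pi$ of degree at most $N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lift}, the vector $\theta'=\kappa(\theta-p)$ is a known affine function of $A\theta$. So we know its moments up to degree $N$. By Lemma~\ref{lem:moments}, they are obtained by applying $\Lambda$ to the moments of a vector with independent coordinates, whose means and variances are
\[
z=\kappa(Bt-p)\in U\qquad\text{and}\qquad\kappa^2Bt^2 .
\]
Define a product on $U$ by $(B\zeta)\circ(B\zeta')=B(\zeta\zeta')$. Then the vector of variances is
\[
q(z)=(z+\kappa p)\circ(z+\kappa p).
\]
We first learn the quadratic map $q$.

For each block $I_j$, compute a linear map $R_j:\R^r\to U$ that reads only the coordinates in $I_j$ and is the identity on $U$. It has norm $\lesssim1$ by Corollary~\ref{cor:spread}. Different blocks give independent views of $z$, as in classical factor analysis~\cite{AR}. Precisely, if $j_1,\dots,j_m$ are distinct, then
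\[
\E[R_{j_1}\theta'\otimes\dots\otimes R_{j_m}\theta']=\Lambda(z^{\otimes m}).
\]
If moreover these blocks avoid $k$, then
\[
\E[(\theta'_k)^2\,R_{j_1}\theta'\otimes\dots\otimes R_{j_m}\theta']=\Lambda\big((z_k^2+q_k(z))\,z^{\otimes m}\big).
\]
We use the first identity for $m\le N$ and the second for $m\le N-2$; six blocks are enough for both.

We thus know the pairing $(f,h)\mapsto\Lambda(f(z)h(z))$ between polynomials on $U$ of degrees at most $N-2$ and at most $2$. We also know its values at $h=q_k$. After the well-conditioned affine change of variables from $z$ to $t$, the matrix of this pairing is $H_N$, which is bounded below. So we can stably solve for each $q_k$.

The quadratic part of $q$ determines the product $\circ$. Draw a standard Gaussian $B\zeta$ in $U$. The operator $f\mapsto(B\zeta)\circ f$ has eigenvectors $\beta_s$ and eigenvalues $\zeta_s$, which are $\gtrsim1$ apart with high probability. The equation $\beta_s\circ\beta_s=\beta_s$ fixes the scale of each eigenvector. This gives $B$.

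The linear part of $q$ is $z\mapsto2\kappa\,p\circ z$, and its value at $\sum_s\beta_s$ is $2\kappa p$. Since $\ip{\one}{p}=1$, we obtain both $\kappa$ and $p$. We now know $A$ on $\one^\perp$, and we know $Ap$, so we know $Ae_k=A(e_k-p)+Ap$. Finally, $t$ is now a known affine function of $z$. So we know $\Lambda(t^{\bj})$ for $|\bj|\le N$, and multiplying by $\prod_s(c_s)_{j_s}$ gives $\E[\pi^{\bj}]$.
\end{proof}

\subsection{Proving the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The joint law of $N\le6$ words has at most $n^6$ entries. By Hoeffding's inequality, $P^{O(1)}/\varepsilon^2$ documents give it and its marginals to error $\varepsilon$, with high probability. We then obtain $V$ and the moments restricted to $V$ to error $\lesssim\varepsilon$. Lemma~\ref{lem:span} gives $U$ to error $\lesssim\sqrt\varepsilon$. The procedures of Lemmas~\ref{lem:quotient}, \ref{lem:lift} and~\ref{lem:prior} are stable, so the output has error $\lesssim\sqrt\varepsilon$. Take $\varepsilon=\epsilon^2/P^{O(1)}$. All steps are linear algebra on matrices of polynomial size, carried out to inverse polynomial accuracy.
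\end{proof}

\begin{corollary}[Deep Graphs]\label{cor:deep}
Fix $h$. Consider a layered graph with widths $1,d_1,\dots,d_h=r$, where $d_1\ge7$ and $d_{j+1}\ge C_0d_j$. Suppose the weights leaving the source lie in $[1/L,L]$, and each of the other $h-1$ weight matrices is independently $\rho$-smoothed. Outside an event of probability $\delta$, if each of these layers has $\gamma_N\ge\gamma$, then $A$ and all weights of the graph are learned to error $\epsilon$. The time and the number of documents are polynomial in the parameters of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The algorithm uses only approximate moments of degree at most $N$, and it returns such moments for $\pi$. If $h>2$, the vector $\pi$ again has the form~\eqref{eq:model}. So we can apply the algorithm to it, with the identity as topic matrix. After $h-1$ rounds we have the moments of a vector $\pi\sim\Dir(\alpha)$. With $\alpha_0=\sum_s\alpha_s$, the formulas
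\begin{equation}\label{eq:alpha}
\E\pi=\frac{\alpha}{\alpha_0},\qquad \E\|\pi-\E\pi\|^2=\frac{1-\|\E\pi\|^2}{\alpha_0+1}
\end{equation}
recover $\alpha$, multiplying errors by $\lesssim1$. Each round turns error $\varepsilon$ into error $\lesssim\sqrt\varepsilon$, and $h$ is a constant.
\end{proof}

\section{Condition Numbers of Pachinko Priors}

\subsection{The Four-Level Subcase}

Let $\pi\sim\Dir(\alpha)$ with $\alpha\in[1/L,L]^d$, and put $\alpha_0=\sum_s\alpha_s$ and $\Delta_s=c_s-\alpha_s$. In this subsection, $P$ does not involve $\gamma$. Recall that the model collapses to LDA when all the $\Delta_s$ vanish.

\begin{lemma}\label{lem:dirichlet}
Suppose that $|\Delta_s|\gtrsim1$ and $|\Delta_s+1|\gtrsim1$ for all $s$, and that
\[
S_1=1+\sum_s\frac{\alpha_s}{\Delta_s}\qquad\text{and}\qquad S_2=\sum_s\frac{\alpha_s(\alpha_s+2)}{\Delta_s}
\]
are $\gtrsim1$ in absolute value. Then $\gamma_6\gtrsim1$.
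\end{lemma}

\begin{proof}
Let $a_s(j)=(\alpha_s)_j/(c_s)_j$ and
\[
m_s(j)=\frac{a_s(j+1)}{a_s(j)}=1-\frac{\Delta_s}{c_s+j},\qquad m_s=m_s(0)=\frac{\alpha_s}{c_s}.
\]
Then $\Lambda(t^{\bj})=\prod_sa_s(j_s)/(\alpha_0)_{|\bj|}$. We treat the three matrices of Definition~\ref{def:gamma} in turn.

\medskip\noindent{\em The matrix $\Gamma^\circ$.}
Let $\|\Gamma^\circ(\zeta,e)\|=\varepsilon$. After rescaling the rows, this says that $\ip{m}{\zeta}\approx0$ and
\[
\ip{m}{\zeta}+(m_s(2)-m_s)\zeta_s+e\,m_s(2)\approx0\qquad\text{for all }s.
\]
Since $m_s(2)-m_s=2\Delta_s/(c_s(c_s+2))$, we get $\zeta_s\approx-e\,c_s(\alpha_s+2)/(2\Delta_s)$. So $\ip{m}{\zeta}\approx-eS_2/2$. Hence $e\approx0$, and then $\zeta\approx0$.

\medskip\noindent{\em The matrix $C$.}
The matrix $(\alpha_0)_4C$ is a rank-one matrix plus a diagonal matrix with entries
\[
a_s(2)\big[(m_s(2)-m_s(0))\,m_s(3)+m_s(0)\,(m_s(3)-m_s(1))\big].
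\]
Both summands have the sign of $\Delta_s$, so these entries are $\gtrsim1$ in absolute value. By Weyl's inequality, $\sigma_2((\alpha_0)_4C)$ is at least the third singular value of the diagonal matrix.

\medskip\noindent{\em The matrix $H_6$.}
Let $q=q_0+\sum_sq_st_s+\sum_sq_{ss}t_s^2+\sum_{s<u}q_{su}t_st_u$, with $q_{us}=q_{su}$. Suppose $|\Lambda(qt^{\bj})|\le\varepsilon$ for all $|\bj|\le4$. We must show that $q\approx0$. Put $\ell=\sum_uq_um_u$ and $k_s=\sum_{u\ne s}q_{su}m_u$. Then
\begin{align*}
\frac{(\alpha_0)_{j+2}}{a_s(j)}\Lambda(qt_s^j)={}&q_0(\alpha_0+j)(\alpha_0+j+1)+(\alpha_0+j+1)\big(q_sm_s(j)+\ell-q_sm_s\big)\\
&+q_{ss}m_s(j)m_s(j+1)+k_sm_s(j)+e_s,
\end{align*}
where $e_s$ does not depend on $j$. The right side is a polynomial in $j$ of degree at most four, divided by $(c_s+j)(c_s+j+1)$. It is $\approx0$ at $j=0,\dots,4$. So its numerator is $\approx0$, and hence so is every coefficient of its partial fraction expansion.

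The coefficient of $j^2$ gives $q_0\approx0$. The residue at $j=-c_s-1$ is $-q_{ss}\Delta_s(\Delta_s+1)$, so $q_{ss}\approx0$. The coefficient of $j$ gives $q_s(1-m_s)+\ell\approx0$, that is, $q_s\approx-\ell c_s/\Delta_s$. Substituting this into the definition of $\ell$ gives $\ell S_1\approx0$. Thus $\ell\approx0$ and $q_s\approx0$. The residue at $j=-c_s$ now gives $k_s\approx0$.

Finally, let $\delta_s=m_s(1)-m_s=\Delta_s/(c_s(c_s+1))$. For $s\ne u$,
\[
\frac{(\alpha_0)_4}{m_sm_u}\Lambda(qt_st_u)\approx\frac12\sum_im_ik_i+\delta_sk_s+\delta_uk_u+\delta_s\delta_uq_{su},
\]
and so $q_{su}\approx0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The $\Delta_s$ are independent, have densities at most $1/\rho$, and are $\lesssim1$ in absolute value. So the conditions on $\Delta_s$ and $\Delta_s+1$ hold with high probability. Given $\Delta_2,\dots,\Delta_d$, each of $S_1$ and $S_2$ has the form $a/\Delta_1+a'$ with $a\gtrsim1$. On each side of zero this function of $\Delta_1$ is monotone, with derivative $\gtrsim1$ in absolute value. Hence $\Pr[|S_i|\le\tau]\lesssim\tau$. By Lemma~\ref{lem:dirichlet}, $\gamma_6\gtrsim1$ with high probability. Apply Theorem~\ref{thm:main}, and recover $\alpha$ from~\eqref{eq:alpha}.
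\end{proof}

\subsection{General Graphs}

Suppose that the super-topics have only topics as children. Then $\pi$ is the Pachinko prior of the graph above them, and its law does not depend on $B$. Its support is the whole simplex, because any probability vector can be realized by routing the walk along a spanning arborescence. The following lemma therefore applies.

\begin{lemma}\label{lem:generic}
Fix a law of $\pi$ whose support has nonempty interior in the simplex. Then $\gamma_4>0$ for all positive $(c_1,\dots,c_d)$ outside a proper algebraic set.
\end{lemma}

\begin{proof}
All matrix entries are rational functions of $c$. It suffices to show that three determinants are not identically zero.

Let $e_s=2\E[\pi_s^3]/(c_s+2)$. Rescaling rows and columns turns $\Gamma^\circ$ into
\[
\begin{pmatrix}\E[\pi^2\pi^T]-\Diag(e)&e\\ \E\pi^T&0\end{pmatrix}.
\]
Its determinant is a polynomial in $e$, in which the coefficient of $e_1\cdots e_d$ is $\pm\sum_s\E\pi_s\ne0$. Up to a positive factor, the leading $2\times2$ minor of $C$ is
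\[
\E[\pi_1^4]\,\E[\pi_2^4]\prod_{s=1,2}\frac{c_s(c_s+1)}{(c_s+2)(c_s+3)}-\E[\pi_1^2\pi_2^2]^2,
\]
which is not constant.

For $H_4$, take every $c_s=c=1/\varepsilon$. After rescaling rows and columns, entry $(\bj,\bk)$ is $\E[\pi^{\bj+\bk}]$ times
\[
\prod_s\frac{(c)_{j_s}(c)_{k_s}}{(c)_{j_s+k_s}}
=1-\varepsilon\sum_sj_sk_s+\frac{\varepsilon^2}{2}\Big[\Big(\sum_sj_sk_s\Big)^2+\sum_sj_sk_s(j_s+k_s-1)\Big]+O(\varepsilon^3).
\]
View this matrix as a bilinear form on polynomials in $\pi$ of degree at most two. A factor $j_s$ or $k_s$ corresponds to applying $\pi_s\partial_s$ to the first or the second argument.

Let $\ell_0=1-\sum_s\pi_s$. The space of polynomials is $W_0\oplus W_1\oplus W_2$, where $W_i$ consists of the products $\ell_0^if$ with $f$ homogeneous of degree $2-i$. On the simplex, the elements of $W_1$ vanish, and the elements of $W_2$ vanish together with their first derivatives. So the block $(0,1)$ of the form is $O(\varepsilon)$, and the blocks $(0,2)$ and $(1,2)$ are $O(\varepsilon^2)$. Scale $W_i$ by $\varepsilon^{-i/2}$ and let $\varepsilon\to0$. The form converges to a block diagonal form with blocks
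\[
\E[f^2],\qquad-\E[\|\pi\|^2f^2],\qquad2\,\E[\|\pi\|^4f^2].
\]
Each block is definite, since a nonzero homogeneous polynomial cannot vanish on the support of $\pi$. So $H_4$ is invertible for small $\varepsilon$.
\end{proof}

\section{Proof of the Transfer Lemma}\label{sec:transfer}

We use two published results. First, $m$ real polynomials of degree at most $D$ in $h$ variables realize at most $(O(Dm))^h$ sign patterns in $\{-,0,+\}^m$~\cite{War,PR}. Second, if $\omega$ has a log-concave law and $F\neq0$ has degree at most $D$, then
\[
\Pr\big[|F(\omega)|\le\tau\,(\E F(\omega)^2)^{1/2}\big]=O(D\tau^{1/D}).
\]
This is the inequality of Carbery and Wright~\cite{CW}.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Write each $\hat y_i$ as a sum of independent Gaussians with covariances $P^{-2}I$ and $A^TA-P^{-2}I$. Condition on the second summands, which have norm $\lesssim1$ except with probability $\delta/300$. Since $A$ was fixed before the smoothing, the points $\omega_k=(b_k,\hat y_{1k},\hat y_{2k},\hat y_{3k})$ are now independent.

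The coordinates of $\omega_k$ are independent uniform or Gaussian variables, with shifts $\lesssim1$ and scales $\gtrsim1$. The product orthonormal polynomials of degree at most $12$ for this law have coefficients $\lesssim1$. Hence $\E F(\omega_k)^2\gtrsim\|F\|^2$ for every $F$ of degree at most $12$. By Carbery--Wright, each fixed $F$ of unit norm satisfies
\begin{equation}\label{eq:smallball}
\Pr[|F(\omega_k)|\le2\tau]\lesssim\tau^{1/12}.
\end{equation}
Except with probability $\delta/300$, all the $\omega_k$ have norm $\lesssim1$. In that case there is a deterministic $K\l
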